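# Short Proofs of the Parisi and Coppersmith-Sorkin Formulas by Symmetry

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The costs of running $m$ jobs on $n$ machines form an $m\times n$ matrix, and the assignment problem asks for the cheapest $k$ entries in distinct rows and columns. For independent exponential costs of mean 1, the expected minimum is given by the Coppersmith-Sorkin formula, which reduces to Parisi's $\sum_{i\le n}1/i^2$ when $k=m=n$. We derive these known formulas from an elementary exchange lemma and the observation that the optimal columns form a uniformly random set. For the same model, the exchange lemma and a second symmetry argument give a short proof of the finer theorems of Nair, Prabhakar, and Sharma: for fixed $k$, the increments between the costs of certain near-optimal matchings are independent exponentials.

## 1. INTRODUCTION

Let the entry in row $r$ and column $j$ of an $m\times n$ matrix $\mathbf A$ be the cost of running job $r$ on machine $j$. A *$k$-matching* is a set of $k$ entries in distinct rows and columns, and its cost is their sum. Write $C_k(\mathbf A)$ for the least cost of a $k$-matching, and put $F(k,m,n)=\mathbb E\,C_k(\mathbf A)$ when the entries are independent exponentials of mean 1. Parisi [10] predicted that

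$$F(n,n,n)=\sum_{i=1}^n\frac1{i^2},\tag{1.1}$$

and Coppersmith and Sorkin [4] that, for $1\le k\le\min(m,n)$,

$$F(k,m,n)=\sum_{i,j\ge0,\ i+j<k}\frac1{(m-i)(n-j)}.\tag{1.2}$$

Both formulas were proved by Linusson and Wästlund [5] and, independently, by Nair, Prabhakar, and Sharma [9]. The latter authors obtained them from theorems on the distribution of the increments between near-optimal matchings.

This paper gives short proofs of both the formulas and the distributional theorems. For the formulas, we append $N$ random columns to $\mathbf A$ and ask for the probability that the optimal matching avoids them. By symmetry it is $\binom nk/\binom{n+N}k$. It is also the Laplace transform, at $N$, of a variable with mean $m\,[F(k,m,n)-F(k-1,m-1,n)]$. Comparing the two answers gives (1.2).

### 1.1. Background and Related Work

The limit $\pi^2/6$ in (1.1) was predicted by Mézard and Parisi [6] and established by Aldous [1]. After [5, 9], Wästlund gave simpler proofs of the finite formulas [12, 13]. The proof in [13] is the simplest known to us and the closest to ours. It adds a vertex whose edges have a small rate $\lambda$. Using the nesting of optimal matchings of successive sizes, and conditioning on a carefully chosen collection of costs and minima, it finds the probability that this vertex enters at each size. This is an instance of the urn model of Buck, Chan, and Robbins [2]. Letting $\lambda\to0$ then gives the recursion (5.3) below.

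We take that recursion from [13], together with the idea of reading a difference of optimal costs as a threshold for a new entry. The simplification is that our new columns have the same law as the old ones, so the probability to be found is known at once. The conditioning lemma, the passage through matchings of all smaller sizes, and the limit in $\lambda$ are no longer needed. In their place we use the fact that a bounded variable is determined in law by its moments. Campi and Garatti [3] used the same device, moments obtained by symmetry, to find the law of the violation probability in random convex programs.

For the increments, the closest work is that of Xu [15, Section 2.1] on geometric matching. Given $n-1$ i.i.d. rows of length $n$ without ties, Xu shows that the probabilities with which one more row is assigned to the various columns are uniformly distributed on the simplex. The proof computes moments by adding rows and counting subsets. Our Lemma 6.1 extends this result to columns with capacities, and computes the moments by the argument behind Rényi's theorem on records [11]. The increments also arise in descriptions of the problem by dual variables and spanning trees: see Mordant [7] for uniform costs, and [16, Section 5.2], where integrals like (6.3) appear.

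The combinatorial facts we use are standard, and are proved here for completeness. Lemma 4.1 is the exchange property of transportation costs, known as M-convexity [8]. Lemma 4.2 is a form of the locality and nesting lemmas in [2, 9, 14].

Section 2 states the theorems and Section 3 outlines the proofs. Section 4 contains the combinatorics. The formulas are proved in Section 5 and the theorem on increments in Section 6. These two sections are independent of each other.

### 1.2. Conventions

1. $X\sim\exp(\lambda)$ means that $X$ is exponential with rate $\lambda$. We write $z_+=\max(z,0)$ and set $C_0=0$.
2. The $j$th unit vector is $e_j$. For a set $K$, the notation $K-i+j$ means $(K\setminus\{i\})\cup\{j\}$.
3. In a matrix of independent continuous entries, distinct matchings almost surely have distinct costs. Null events are ignored.
4. The law of a bounded random vector is determined by its mixed moments, by the Weierstrass approximation theorem.
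5. For positive integers $\beta_0,\dots,\beta_d$, the *Dirichlet law* $\mathrm{Dir}(\beta)$ has density proportional to $\prod_jq_j^{\beta_j-1}$ on the simplex $\{q_j>0,\ \sum_jq_j=1\}$. With $(a)_N=a(a+1)\cdots(a+N-1)$, Dirichlet's integral gives its moments:

$$\mathbb E\prod_jq_j^{N_j}=\frac{\prod_j(\beta_j)_{N_j}}{(\beta_0+\dots+\beta_d)_{N_0+\dots+N_d}}.\tag{1.3}$$

## 2. PRELIMINARIES

Let $\mathbf A$ be an $m\times n$ matrix, and fix $k$ with $1\le k\le m$ and $k<n$. Let $W_i$ be the least cost of a $k$-matching that avoids column $i$.

**Definition 2.1 (Near-optimal costs).** *Put $V_0=C_k(\mathbf A)$. Let $V_1\le\dots\le V_k$ be the numbers $W_i$, where $i$ runs over the columns of the optimal $k$-matching. If $k<m$, also put $V_{k+1}=C_{k+1}(\mathbf A)$.*

For example, take $k=2$ and

$$\mathbf A=\begin{array}{|c|c|c|}\hline 4&\mathbf 1&8\\\hline \mathbf 2&7&5\\\hline\end{array}\,.$$

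The optimal matching uses columns 1 and 2. Here $W_1=1+5$ and $W_2=4+5$, so $(V_0,V_1,V_2)=(3,6,9)$.

We prove the following two theorems.

**Theorem 2.2.** *For an $m\times n$ matrix with i.i.d. $\exp(1)$ entries, formula (1.2) holds whenever $1\le k\le\min(m,n)$.*

**Theorem 2.3.** *Let $\mathbf A$ be an $m\times n$ matrix with i.i.d. $\exp(1)$ entries, and fix $k$ with $1\le k\le m$ and $k<n$. The increments $V_{j+1}-V_j$, for $0\le j<\min(k+1,m)$, are independent, and*

$$V_{j+1}-V_j\sim\exp\big((m-j)(n-k+j)\big).$$

The case $k=m$ of Theorem 2.3 is [9, Theorem 2.4], where $V_j$ is called $T_j$. The case $k<m$ contains [9, Theorem 6.3], where $V_0,\dots,V_k,V_{k+1}$ are called $V_0^k,\dots,V_k^k,V_0^{k+1}$.

**Corollary 2.4.** *Parisi's formula (1.1) holds for every $n\ge1$.*

*Proof.* By Theorem 2.2, $F(n,n,n)$ is the sum of $1/(ab)$ over $1\le a,b\le n$ with $a+b>n$. Passing from $n-1$ to $n$ adds the terms with $\max(a,b)=n$ and removes those with $a+b=n$. The change is

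$$\frac1{n^2}+\frac2n\sum_{a=1}^{n-1}\frac1a-\sum_{a=1}^{n-1}\frac1{a(n-a)}=\frac1{n^2},$$

since $\frac1{a(n-a)}=\frac1n\big(\frac1a+\frac1{n-a}\big)$. ∎

## 3. A SKETCH OF THE PROOFS

Both proofs have the same three parts.

1. Given the matrix, the probability that a new column or row behaves in a prescribed way is an explicit function of the cost differences we want to study.
2. The moments of this probability describe several new columns or rows, each tested separately against the matrix. The exchange lemma turns the separate tests into a statement about the enlarged matrix.
3. In the enlarged matrix, old and new are exchangeable, so the moments follow from symmetry.

For Theorem 2.2 we ask whether a new column improves the optimum. For Theorem 2.3 we ask which column a new row takes.

## 4. TWO COMBINATORIAL PROPERTIES OF MATCHINGS

In this section $\mathbf A$ is any real $m\times n$ matrix. An *allocation* sends each row to a column, and several rows may share a column. Its cost is the sum of the $m$ chosen entries. Its *load* is the vector $b$ in which $b_j$ counts the rows sent to column $j$. Let $f(b)$ be the least cost of an allocation with load $b$.

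**Lemma 4.1 (Exchange).** *If $b,b'$ are loads and $b_i>b'_i$, then there is a column $j$ with $b_j<b'_j$ such that*

$$f(b-e_i+e_j)+f(b'+e_i-e_j)\le f(b)+f(b').$$

*Proof.* Take optimal allocations $\alpha,\alpha'$ for $b,b'$. For each row $r$, draw an arrow from $\alpha(r)$ to $\alpha'(r)$, so that column $l$ has $b_l$ arrows out and $b'_l$ arrows in. Walk from $i$, never repeating an arrow, until a column $j$ with $b_j<b_j'$ is reached. The walk cannot get stuck earlier, because every earlier column has at least as many arrows out as in, and $i$ has more.

Interchange $\alpha(r)$ and $\alpha'(r)$ for the rows whose arrows were used. The total cost is unchanged, and the loads become $b-e_i+e_j$ and $b'+e_i-e_j$. ∎

For a set $J$ of at most $m$ columns, let $g(J)$ be the least cost of a matching whose set of columns is exactly $J$. Call a set $K$ of $k\le m$ columns *locally optimal* if $g(K)\le g(K-i+j)$ for all $i\in K$ and $j\notin K$.

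**Lemma 4.2 (Locality).** *If $K$ is locally optimal, then*

1. *$C_k(\mathbf A)=g(K)$;*
2. *$W_i=\min_{j\notin K}g(K-i+j)$ for each $i\in K$, provided $k<n$;*
3. *$C_{k+1}(\mathbf A)=\min_{j\notin K}g(K+j)$, provided $k<\min(m,n)$.*

*Proof.* Append a column of zeros to receive the unmatched rows. Then $g(J)=f(b^J)$, where $b^J$ equals $1$ on $J$, $m-|J|$ on the zero column, and $0$ elsewhere.

Let $k\le|J|\le m$ and $i\in K\setminus J$, and apply Lemma 4.1 to $b=b^K$ and $b'=b^J$. The resulting $j$ is not the zero column, since $m-k\ge m-|J|$. Hence $j\in J\setminus K$ and

$$g(J+i-j)\le g(J)+g(K)-g(K-i+j)\le g(J).$$

So any column of $K$ can be brought into $J$ without raising the cost or expelling another column of $K$. For parts 1 and 3, start from an optimal $J$ of size $k$ or $k+1$ and bring in all of $K$. For part 2, start from a best $k$-set avoiding $i$ and bring in all of $K-i$. ∎

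Only part 1 is needed in the next section.

## 5. PROOF OF THEOREM 2.2

Let $\mathbf A^r$ be $\mathbf A$ with row $r$ deleted, and put

$$p_r=C_k(\mathbf A)-C_{k-1}(\mathbf A^r),\qquad Z=p_1+\dots+p_m.$$

Each $p_r$ is nonnegative, because every $k$-matching contains a $(k-1)$-matching that avoids row $r$.

Append $N$ new columns of independent $\exp(1)$ entries. Let $E$ be the event that the optimal $k$-matching of the enlarged matrix uses no new column. By symmetry, its columns form a uniformly random $k$-subset of the $n+N$ columns, so

$$\mathbb P(E)=\binom nk\Big/\binom{n+N}k=\prod_{j=0}^{k-1}\frac{n-j}{n-j+N}.\tag{5.1}$$

On the other hand, *$E$ occurs exactly when, for every $r$, all new entries in row $r$ are at least $p_r$.* Indeed, the cheapest $k$-matching made of a given new entry $x$ in row $r$ and $k-1$ old entries costs $x+C_{k-1}(\mathbf A^r)$. This beats $C_k(\mathbf A)$ exactly when $x<p_r$, so the condition is necessary. If it holds, the optimal column set of $\mathbf A$ is locally optimal in the enlarged matrix, and hence optimal by Lemma 4.2.

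It follows that $\mathbb P(E\mid\mathbf A)=\prod_re^{-Np_r}=e^{-NZ}$. Therefore

$$\mathbb E\,e^{-NZ}=\prod_{j=0}^{k-1}\frac{n-j}{n-j+N},\qquad N=0,1,2,\dots\tag{5.2}$$

The right side equals $\mathbb E\,e^{-NY}$, where $Y$ is a sum of independent exponentials with rates $n,n-1,\dots,n-k+1$. The bounded variables $e^{-Z}$ and $e^{-Y}$ have the same moments, so $Z$ and $Y$ have the same law. Equating their means gives

$$F(k,m,n)-F(k-1,m-1,n)=\frac1m\sum_{j=0}^{k-1}\frac1{n-j}.\tag{5.3}$$

Replace $(k,m)$ by $(k-i,m-i)$ and sum over $0\le i<k$. The result is (1.2). ∎

## 6. PROOF OF THEOREM 2.3

**Step 1: The column taken by a new row.** Let $x_1,x_2,\dots$ be i.i.d. rows $x_t=(x_{t0},\dots,x_{td})$ such that $x_{ti}-x_{tj}$ has no atoms for $i\ne j$. Distinct allocations then have distinct costs almost surely. Write $f_t$ for the function $f$ of the matrix formed by the first $t$ rows.

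Fix positive integers $\beta_0,\dots,\beta_d$ with sum $m+1$, and put

$$s_j=f_m(\beta-e_j).$$

Say that a row $x_t$ with $t>m$ *selects* the column $j$ that minimizes $x_{tj}+s_j$. Let $q_j$ be the conditional probability, given $x_1,\dots,x_m$, that $x_{m+1}$ selects $j$.

**Lemma 6.1.** *Under these assumptions, $(q_0,\dots,q_d)$ has the law $\mathrm{Dir}(\beta)$.*

*Proof.* Fix a sequence of columns $l_{m+1},\dots,l_M$, in which $j$ occurs $N_j$ times. Define $\beta^{m+1}=\beta$ and $\beta^{t+1}=\beta^t+e_{l_t}$, so that the coordinates of $\beta^t$ sum to $t$. Let $E_t$ be the event that the optimal allocation of the first $t$ rows with load $\beta^t$ sends row $t$ to $l_t$.

That allocation sends exactly $\beta^t_{l_t}$ of its $t$ rows to $l_t$. The event $E_{t+1}\cap\dots\cap E_M$ is unchanged when the first $t$ rows are permuted. So, by symmetry, intersecting it with $E_t$ multiplies its probability by $\beta^t_{l_t}/t$. Hence

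$$\mathbb P(E_{m+1}\cap\dots\cap E_M)=\prod_{t=m+1}^M\frac{\beta^t_{l_t}}t=\frac{\prod_j(\beta_j)_{N_j}}{(m+1)_{M-m}}.\tag{6.1}$$

We claim that this intersection is the event that $x_t$ selects $l_t$ for all $m<t\le M$. That event has probability $\mathbb E\prod_jq_j^{N_j}$, so the lemma will follow by comparing (6.1) with (1.3).

Put $s^t_j=f_{t-1}(\beta^t-e_j)$. Then $s^{m+1}=s$, and $E_t$ says that $l_t$ minimizes $x_{tj}+s^t_j$. Adding a constant to all coordinates does not move a minimizer. The claim therefore follows by induction on $t$ once we show that, on $E_t$ and with $l=l_t$,

$$s^{t+1}_j=x_{tl}+s^t_j\qquad\text{for every }j.\tag{6.2}$$

For $j=l$ this restates $E_t$, since $s_l^{t+1}=f_t(\beta^t)$. For $j\ne l$, consider the column $i$ that receives row $t$:

$$s_j^{t+1}=\min_i\big\{x_{ti}+f_{t-1}(\beta^t+e_l-e_j-e_i)\big\},$$

where only nonnegative loads are allowed. The term $i=l$ equals $x_{tl}+s^t_j$. For $i\ne l$, apply Lemma 4.1 to $b=\beta^t-e_l$ and $b'=\beta^t+e_l-e_j-e_i$. We have $b_i>b'_i$, and $l$ is the only coordinate in which $b$ is smaller than $b'$. Thus $s^t_i+s^t_j\le s^t_l+f_{t-1}(b')$, and on $E_t$,

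$$x_{ti}+f_{t-1}(b')\ \ge\ (x_{ti}+s^t_i)-s^t_l+s^t_j\ \ge\ x_{tl}+s^t_j.$$

This proves (6.2). ∎

**Step 2: Merging the unused columns.** Return to the matrix $\mathbf A$ of Theorem 2.3. Put $K=\{1,\dots,k\}$ and $d=\min(k+1,m)$. Form a matrix with $m$ rows and columns $0,\dots,d$ as follows.

- Column $0$ holds the minimum of each row of $\mathbf A$ over the columns outside $K$.
- Columns $1,\dots,k$ are those of $\mathbf A$.
- If $k<m$, column $k+1$ consists of zeros.

The entries are independent. Those in column $j\le k$ are $\exp(w_j)$, where $w_0=n-k$ and $w_1=\dots=w_k=1$. Take these rows as $x_1,\dots,x_m$ in Step 1, with $\beta=(1,\dots,1,m-d+1)$. By Lemma 6.1, $q$ has density proportional to $q_d^{\,m-d}$ on the simplex.

In terms of the function $g$ of $\mathbf A$,

$$s_0=g(K),\qquad s_i=\min_{j\notin K}g(K-i+j)\quad(i\in K),\qquad s_{k+1}=\min_{j\notin K}g(K+j)\quad(\text{if }k<m).$$

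Let $\Omega=\{s_0<s_1<\dots<s_k\}$. By Lemma 4.2, the values $W_i$ for the columns $i$ of the optimal $k$-matching come from different matchings, so they are distinct. The same lemma shows that $\Omega$ is the event that these columns, listed by increasing $W_i$, are $1,\dots,k$, and that on $\Omega$ we have $s_j=V_j$ for $0\le j\le d$.

Permuting the columns of $\mathbf A$ relabels this list and leaves every $V_j$ unchanged. Hence $\Omega$ is independent of $(V_0,\dots,V_d)$, and *the law of $(V_0,\dots,V_d)$ is the law of $(s_0,\dots,s_d)$ given $\Omega$.*

**Step 3: From the probabilities to the increments.** If $k=m$, set $s_{k+1}=\infty$. In all cases $s_j<s_{k+1}$ for $j\le k$: when $k<m$, take the allocation defining $s_{k+1}$ and move the row in column $j$ to the zero column. Put

$$G(z)=\exp\Big(-\sum_{j=0}^kw_j(z-s_j)_+\Big).$$

Given $\mathbf A$, this is the probability that a new row $x_t$ has $x_{tj}+s_j>z$ for all $j\le k$. Integrating over the value $z$ of the minimum gives

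$$q_j=w_j\int_{s_j}^{s_{k+1}}G(z)\,dz\quad(0\le j\le k),\qquad q_{k+1}=G(s_{k+1})\quad(\text{if }k<m).\tag{6.3}$$

In particular, $\Omega$ is the event that $q$ lies in the region $R$ of the simplex where $q_0/w_0>q_1/w_1>\dots>q_k/w_k$.

Work on $\Omega$ and put $u_j=G(s_j)$, so that $u_0=1$, and $u_{k+1}=0$ if $k=m$. Between $s_i$ and $s_{i+1}$ the function $G$ decays exponentially at rate $w_0+\dots+w_i=n-k+i$. So (6.3) becomes

$$\frac{q_j}{w_j}=\sum_{i=j}^k\frac{u_i-u_{i+1}}{n-k+i}\quad(0\le j\le k),\qquad q_{k+1}=u_{k+1}\quad(\text{if }k<m).$$

This triangular system is an affine bijection from the vectors $(u_1,\dots,u_d)$ to the hyperplane $\sum_jq_j=1$. It carries $\{1>u_1>\dots>u_d>0\}$ onto $R$, and its Jacobian is constant. Given $\Omega$, the vector $(u_1,\dots,u_d)$ therefore has density proportional to $u_d^{\,m-d}$ on that set. (If $k<m$ then $q_d=u_d$, and if $k=m$ the exponent is zero.)

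Finally, put

$$y_j=\log(u_j/u_{j+1})=(n-k+j)(s_{j+1}-s_j),\qquad 0\le j<d.$$

The substitution $u_i=e^{-(y_0+\dots+y_{i-1})}$ has absolute Jacobian $u_1\cdots u_d$. Given $\Omega$, the density of $y$ on $(0,\infty)^d$ is thus proportional to

$$u_1\cdots u_d\cdot u_d^{\,m-d}=\prod_{j=0}^{d-1}e^{-(m-j)y_j}.$$

So, given $\Omega$, the $y_j$ are independent with $y_j\sim\exp(m-j)$. By Step 2, the increments $V_{j+1}-V_j$ are independent exponentials with rates $(m-j)(n-k+j)$. ∎

## 7. CONCLUDING REMARKS

The proof accounts separately for the two factors in the rate $(m-j)(n-k+j)$. The first comes from the exchangeability of the rows, through Lemma 6.1, which does not assume exponential costs. The second counts the columns of $\mathbf A$ that compete for a new row at a total cost between $V_j$ and $V_{j+1}$.

Section 5 divides in the same way. For i.i.d. entries with any continuous law, the conditional probability that one new column fails to improve the optimal $k$-matching has the moments (5.1), which are those of the $\mathrm{Beta}(n-k+1,k)$ law. Exponential costs serve only to identify this probability as $e^{-Z}$, with $Z$ linear in the optimal costs.
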